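\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb,enumerate,algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sset}{\mathbb{S}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Rev}{\mathcal{A}}
\DeclareMathOperator{\Pre}{Pre}

\begin{document}

\title{\LARGE\bf Plug-and-play predictive control with committed outputs for constrained networks with sector-bounded couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
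\maketitle

\begin{abstract}
We study Plug-and-Play (PnP) predictive control of networks whose subsystems are linear up to matched nonlinearities and interact through nonlinear couplings. Each subsystem commits to its coupling output $p$ samples in advance, but keeps revising its inputs. For polytopic constraints and sector-bounded couplings whose laws are known $p$ samples ahead, success of a local design gives constraint satisfaction and exponential stability. The bounds do not depend on the number of subsystems, and links may switch without dwell time. For such couplings, the design succeeds whenever the tube-based design of Riverso, Boem, Ferrari-Trecate and Parisini does with the same bound, on a region at least as large. For square minimum-phase subsystems of uniform relative degree at most $p+1$, it tolerates any coupling gain near the origin. For symmetric sets it is also nearly optimal in the worst case. Suppose that, from a set of local initial states containing the origin, centralized control can meet the constraints in every admissible network, discontinuous couplings included. Then the local design covers that set, once the set and the coupling bound are scaled by $1-O(1/p)$. An example shows that boundedness of the couplings, assumed in the earlier stability theorem, is not sufficient.
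\end{abstract}

\section{Introduction}

Large-Scale Systems (LSSs) change during their life, as units fail, are disconnected and return to service. PnP design copes with this by synthesizing each local controller from data on one subsystem and on its parents, that is, the subsystems acting on it. A local test decides whether the subsystem is admitted. It is natural to ask how much such a test must lose with respect to centralized control.

PnP Model Predictive Control (MPC) based on tubes was developed for linear LSSs in \cite{RFF13,RFF14}. Riverso, Boem, Ferrari-Trecate and Parisini \cite{RBFP} extended it to matched nonlinearities and nonlinear couplings. Their Theorem~1 asserts constraint satisfaction and asymptotic stability when every subsystem has a suitable Robust Control Invariant (RCI) set. This requires weak coupling. Stability under persistent reconfiguration is left open in \cite[Section~6.2]{RBFP}, where a dwell time is suggested.

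Conservatism has been reduced by attenuating couplings \cite{RF15}, by optimizing the constraint sets \cite{TM17}, and by exchanging predictions that are accurate up to a bounded error \cite{FS12,LKF15,BT18}. The last group is the closest to our scheme. In particular, the idea of appending one future value per sample to a transmitted trajectory is in \cite{FS12}. Strong couplings have been handled by iterative distributed optimization \cite{Z13} and by exploiting flatness \cite{YWM25}. Recent work treats PnP operation of agents coupled through constraints \cite{BSZC26}, and decentralized nonlinear MPC under a condition on the collective closed loop \cite{RFB26}. To our knowledge, no PnP design for constrained, dynamically coupled systems has been accompanied by a converse that holds against centralized controllers.

In this paper the transmitted predictions are commitments. A subsystem announces its future coupling output and afterwards changes its inputs only in ways that preserve the announced values. Its children thus obtain an exact preview of their couplings.

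\subsubsection*{Novelties}
We assume polytopic constraints, and sector-bounded couplings whose laws are known $p$ samples ahead. Section~\ref{sec:counter} shows that \cite[Theorem~1]{RBFP} fails for couplings that are merely bounded, so some further hypothesis is needed. We improve that theorem as follows.
\begin{enumerate}[(i)]
\item Stability is exponential, with bounds independent of the number of subsystems. It holds under arbitrary switching of links announced $p$ samples ahead (Theorem~\ref{thm:main}).
\item With $p=0$, the design covers every case accepted in \cite{RBFP} for the same coupling bound (Proposition~\ref{prop:tube}). For a class of minimum-phase subsystems, a suitable $p$ removes the weak-coupling requirement near the origin (Proposition~\ref{prop:gain}), even when no product of bounded neighborhoods is invariant.
\item For symmetric sets, or a constant start-up profile, the design attains the worst-case limit of centralized control up to a scaling $1-O(1/p)$ of the region and of the coupling bound. Under a relative-degree condition, a fixed $p$ makes the loss arbitrarily small (Theorem~\ref{thm:opt}). The worst case is taken over all networks with the given local bound, including those with discontinuous couplings.
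\end{enumerate}

Several tools are borrowed. These are contractive polytopes \cite{B94}, max-type Lyapunov functions \cite{DRW10}, state augmentation for previewed disturbances \cite{LO23}, the conditioned-invariant recursion of geometric control \cite{BM92}, averaging of finite-horizon plans \cite{LLWA12}, and the modular-sum strategy for hat-guessing games \cite{BHKL08}.

Section~\ref{sec:sys} introduces the model and Section~\ref{sec:ctrl} the controller. Optimality is analyzed in Section~\ref{sec:opt} and reconfiguration in Section~\ref{sec:rec}. Examples and conclusions follow, and the proofs are in the appendices.

\medskip\noindent\textbf{Notation.} We write $a:b=\{a,\dots,b\}$, $|\cdot|$ for the maximum norm, and $\oplus$ for the Minkowski sum. Polytopes are compact and convex.

\begin{defi}[Gauge]
A polytope $\Sset$ is \emph{proper} if the origin is in its interior. Its gauge is $\|x\|_{\Sset}=\min\{\mu\ge0:x\in\mu\Sset\}$.
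\end{defi}

\section{System definition}\label{sec:sys}

The LSS consists of the subsystems
\begin{equation}\label{eq:sys}
\Sigma_{[i]}:\quad x_{[i]}^+=A_{ii}x_{[i]}+B_i\big[g_i(x_{[i]},\psi_{[i]})u_{[i]}+h_i(x_{[i]},\psi_{[i]})\big]+w_i(t,\psi_{[i]}),\qquad y_{[i]}=C_ix_{[i]},
\end{equation}
for $i\in1:M$, with constraints $x_{[i]}\in\X_i\subset\mathbb R^{n_i}$ and $u_{[i]}\in\U_i\subset\mathbb R^{m_i}$. Here $\NN_i$ is the set of parents and $\psi_{[i]}=(y_{[j]})_{j\in\NN_i}$. The output $y_{[i]}$ is the part of the state that acts on the children, and $C_i=I$ is always possible. We allow $i\in\NN_i$, so $w_i$ may include unmatched local nonlinearities.

Each subsystem publishes an output bound $\Y_i$, for instance $C_i\X_i$, and we set $\Psi_i=\prod_{j\in\NN_i}\Y_j$. Besides the sampling time, the subsystems share a \emph{lookahead} $p\ge0$ and a \emph{start-up profile} $\rho(t)\in(0,1]$, equal to $1$ for large $t$. They will keep $y_{[i]}(t)\in\rho(t)\Y_i$. The default is $\rho\equiv1$. An increasing profile leaves room for the first coupling values, which no input can anticipate.

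\begin{assum}\label{ass}
For each $i$ the following hold.
\begin{enumerate}[(I)]
\item The state $x_{[i]}$ is measured and $(A_{ii},B_i)$ is stabilizable.
\item $\X_i$ and $\Y_i$ are proper polytopes. On $\X_i\times\Psi_i$ the factor $g_i$ is invertible, and $g_i^{-1}(v-h_i)\in\U_i$ for all $v$ in a proper polytope $\V_i$.
\item There is a polytope $\W_i\ni0$ such that
\begin{equation}\label{eq:sector}
w_i(t,\psi)\in\|\psi\|_{\Psi_i}\W_i\qquad\text{for all }t\ge0,\ \psi\in\Psi_i.
\end{equation}
\item At time $t$, controller $i$ knows the maps $w_i(s,\cdot)$ for $s\le t+p$.
\end{enumerate}
\end{assum}

Condition \eqref{eq:sector} does not require continuity. For linear couplings it holds with $\W_i=w_i(\Psi_i)$, the set used in \cite{RFF14,RBFP}. After the substitution $u_{[i]}=g_i^{-1}(v_{[i]}-h_i)$, it suffices to control
\begin{equation}\label{eq:lin}
x_{[i]}^+=A_{ii}x_{[i]}+B_iv_{[i]}+w_i(t,\psi_{[i]}),\qquad (x_{[i]},v_{[i]})\in\K_i=\X_i\times\V_i.
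\end{equation}
We omit the index $i$ when only one subsystem is involved.

\section{Distributed MPC with committed outputs}\label{sec:ctrl}

The controllers work in \emph{rounds} $\tau=0,1,\dots$. Rounds $0:p$ are executed at time $0$, and round $t+p$ at time $t\ge1$. Each controller stores a \emph{plan}
\[
\xi=(\hat x_0,\hat v_0,\dots,\hat v_{p-1},\hat w_0,\dots,\hat w_{p-1}),
\]
which defines the predictions $\hat x_{k+1}=A\hat x_k+B\hat v_k+\hat w_k$. In round $\tau$, index $k$ refers to time $\tau-p+k$. Hence $H\xi=C\hat x_p$ is the output predicted for time $\tau$.

The initial plan is $Jx(0)$. For $p=0$ we set $Jx=x$. For $p\ge1$, the plan $Jx$ has $\hat w_{p-1}=x$ and all other entries zero. In both cases $\hat x_p=x$.

A \emph{revision} is a vector $a=(a_0,\dots,a_p)$ of input increments in the subspace
\begin{equation}\label{eq:rev}
\Rev(\tau)=\Big\{a:\ \sum_{l=0}^{k-1}CA^{k-1-l}Ba_l=0\ \text{ for }k\in1:p,\quad a_k=0\ \text{ for }k<p-\tau\Big\}.
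\end{equation}
It changes neither the outputs up to time $\tau$ nor the inputs at negative times. Given the coupling value $w$ for time $\tau$, put $\hat v_p=0$ and $\hat w_p=w$. The first state-input pair and the shifted plan are the linear maps
\begin{align*}
G(\xi,a)&=(\hat x_0,\ \hat v_0+a_0),\\
F(\xi,a,w)&=\big(A\hat x_0+B(\hat v_0+a_0)+\hat w_0,\ \hat v_1+a_1,\dots,\hat v_p+a_p,\ \hat w_1,\dots,\hat w_p\big).
\end{align*}
With the bounding set $\E=\X\times\V^p\times(\X\oplus\W)^p$, define
\begin{multline*}
\Pre_\tau(\Sset)=\{\xi\in\E:\ H\xi\in\rho(\tau)\Y,\text{ and for each }w\in\rho(\tau)\W\\
\text{there is }a\in\Rev(\tau)\text{ with }G(\xi,a)\in\K,\ F(\xi,a,w)\in\Sset\}.
\end{multline*}
This operator is monotone. It maps polytopes to polytopes, because for convex $\Sset$ only the vertices of $\rho(\tau)\W$ need to be checked. Algorithm~\ref{alg} gives the off-line design.

\begin{algorithm}[ht]
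\caption{Local design for subsystem $\Sigma_{[i]}$}\label{alg}
\textbf{Input}: the local model, $\lambda_i\in(0,1)$, and $N_i\ge p$ with $\rho(\tau)=1$ for $\tau\ge N_i$\\
\textbf{Output}: sets $\Z_i(\tau)$ and the region $\X_i^N$
\begin{enumerate}[(I)]
\item Publish $\Y_i$, collect the bounds of the parents, and choose $\W_i$ satisfying \eqref{eq:sector}.
\item From $\Q^0=\E$, iterate $\Q^{k+1}=\Pre_{N_i}(\lambda_i^2\Q^k)$ until $\lambda_i\Q^k\subseteq\Q^{k+1}$. Set $\Z_i(\tau)=\Q^{k+1}$ for $\tau\ge N_i$.
\item Set $\Z_i(\tau)=\Pre_\tau(\Z_i(\tau+1))$ for $\tau=N_i-1,\dots,0$, and $\X_i^N=\{x:Jx\in\Z_i(0)\}$.
\end{enumerate}
The design \emph{succeeds} if Step (II) terminates and all sets $\Z_i(\tau)$ are proper.
\end{algorithm}

Let $\lambda_i(\tau)=1$ for $\tau<N_i$ and $\lambda_i(\tau)=\lambda_i$ otherwise. By construction,
\begin{equation}\label{eq:inv}
\Z_i(\tau)\subseteq\Pre_\tau\big(\lambda_i(\tau)\Z_i(\tau+1)\big),\qquad\tau\ge0.
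\end{equation}
In round $\tau$, controller $i$ announces $H\xi$ to its children and collects the announcements of its parents in a vector $\hat\psi$. It computes
\[
w=w_i(\tau,\hat\psi),\qquad\mu=\max\big\{\|\xi\|_{\Z_i(\tau)},\ \|\hat\psi\|_{\Psi_i}/\rho(\tau)\big\}
\]
and solves, for any continuous cost $\ell_i$, the local problem
\begin{equation}\label{eq:mpc}
\min_{a\in\Rev(\tau)}\ell_i(\xi,a,w)\quad\text{subject to}\quad G(\xi,a)\in\mu\K_i,\quad F(\xi,a,w)\in\mu\lambda_i(\tau)\Z_i(\tau+1).
\end{equation}
If $\tau\ge p$, it applies $v_{[i]}(\tau-p)=\hat v_0+a_0$. The next plan is $F(\xi,a,w)$.

Feedback enters through a \emph{refresh} before each round $\tau>p$. The entry $\hat x_0$ is replaced by the measured state. Then $\hat w_0,\dots,\hat w_{p-1}$ are recomputed by simulating \eqref{eq:lin} with the stored inputs, which takes at most $p$ exchanges from parents to children. Without disturbances the refresh changes nothing, so after time $0$ one message per link and sample is enough.

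\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that Algorithm~\ref{alg} succeeds for all subsystems. Put $\lambda=\max_i\lambda_i$, $N=\max_iN_i$ and $\Lambda_0=\max_i\|x_{[i]}(0)\|_{\X_i^N}$.
\begin{enumerate}[(i)]
\item If $\Lambda_0\le1$, problems \eqref{eq:mpc} are always feasible, all state and input constraints hold, and
\begin{equation}\label{eq:bound}
\|x_{[i]}(t)\|_{\X_i}\le\lambda^{\max\{0,\,t+p-N\}}\Lambda_0\qquad\text{for all }i\text{ and }t\ge0.
\end{equation}
Thus the origin is exponentially stable and attracts $\prod_i\X_i^N$.
\item Suppose also that the maps $w_i(t,\cdot)$ are globally Lipschitz, uniformly in $t$, and that unknown disturbances of norm at most $\bar d$ are added to the state equations. There is a constant $\kappa$ such that, if $\Lambda_0+\kappa\bar d\le1$, feasibility and the constraints are preserved and \eqref{eq:bound} holds with $\kappa\bar d$ added on the right. The constant depends on $p$, $N$, $\lambda$ and bounds on the local data, but not on $M$.
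\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The next two results, proved in Appendix~\ref{app:props}, describe cases in which the design succeeds.

\begin{prop}\label{prop:tube}
Suppose that the tube design of \cite[Algorithm~1]{RBFP} succeeds with the set $\W_i$ of \eqref{eq:sector}, polytopic tightened sets and continuous costs. Let $\V_i$ be the sum of its nominal and tube input sets, and take $p=0$, $\rho\equiv1$ and $\Y_i\supseteq C_i\X_i$. For $\lambda_i$ close to $1$ and $N_i$ large, Algorithm~\ref{alg} succeeds and $\X_i^N$ contains the feasibility region of the tube controller. A variant that never evaluates $w_i$ also covers that region and satisfies Theorem~\ref{thm:main}(i).
\end{prop}

We say that a subsystem has \emph{uniform relative degree} $r$ if $CA^kB=0$ for $k<r-1$ and $CA^{r-1}B$ has full column rank. It is \emph{square minimum-phase} if, in addition, $CA^{r-1}B$ is square and $A-B(CA^{r-1}B)^{-1}CA^r$ is Schur.

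\begin{prop}\label{prop:gain}
Fix finitely many square minimum-phase subsystem types $(A,B,C,\X,\V)$ with $r\le p+1$, and any $L>0$. There are a profile $\rho$, sets $\Y_i$ and $\W_i$, and $\varepsilon_0>0$ with the following property. In every network \eqref{eq:lin} of these types with $|w_i(t,\psi)|\le L|\psi|$, condition \eqref{eq:sector} holds and, for $\lambda_i$ close to $1$, Algorithm~\ref{alg} succeeds with $\X_i^N\supseteq\{x:|x|\le\varepsilon_0\}$.
\end{prop}

\begin{rem}
Problem \eqref{eq:mpc} has $(p+1)m_i$ variables and linear constraints. The off-line design projects polytopes to dimension $n_i+p(n_i+m_i)$. It is local, but it can be much more expensive than the linear program used in \cite{RBFP}.
\end{rem}

\section{Optimality Analysis}\label{sec:opt}

Algorithm~\ref{alg}, like the tube design, sees the rest of the LSS only through $\W_i$. We now compare it with the best that any controller can guarantee for the same bound. Fix $p$, $\rho$ and a subsystem $\Sigma$ of the form \eqref{eq:lin}, with data $(A,B,C,\X,\V,\Y,\W)$ as in Assumption~\ref{ass}.

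\begin{defi}
A network is \emph{admissible} for a state $x_0$ if it is finite, satisfies Assumption~\ref{ass}, and consists of copies of $\Sigma$ started at $x_0$ and of subsystems accepted by Algorithm~\ref{alg} and started in their regions. The state $x_0$ is \emph{safe} if every admissible network has input sequences such that $(x_{[i]}(t),v_{[i]}(t))\in\K_i$ for all $i$ and $t$. The set of safe states is $\X^\star$.
\end{defi}

These input sequences may be computed centrally, from the complete model and all future coupling laws. They need not even be stabilizing.

\begin{thm}\label{thm:opt}
\begin{enumerate}[(i)]
\item The set $\X^\star$ does not depend on $p$, and $\X^N\subseteq\X^\star$ whenever Algorithm~\ref{alg} succeeds for $\Sigma$. If $x_0\notin\X^\star$, a constraint violation is unavoidable in an admissible network with no self-loops, with time-invariant piecewise-linear (possibly discontinuous) couplings, and whose other subsystems are stable and unactuated.
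\item Suppose that $0\in\X^\star$, and that either $\rho\equiv1$ or $\X,\V,\Y,\W$ are symmetric about the origin. Let $\nu=\dim\ker C$. There is $c\ge0$, depending only on $A,B,C,\X,\V$, such that if
\[
p\ge\nu\qquad\text{and}\qquad0<\theta<\Big(1+\frac{c}{p-\nu+1}\Big)^{-1},
\]
then Algorithm~\ref{alg} with coupling bound $\theta\W$ succeeds for all $\lambda$ close to $1$, and $\X^N\supseteq\theta\X^\star$.
\item Under the first sentence of (ii), if $\Sigma$ has uniform relative degree $r$, the same conclusion holds for every $p\ge r-1$ and every $\theta\in(0,1)$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

\begin{rem}
Part (iii) applies to every single-input subsystem whose transfer function from $v$ to $y$ is nonzero. The comparison is a worst-case one. For a particular network, or for the smaller class of continuous couplings, centralized control may do better. It also takes $\V$ as given, so it does not measure the loss in passing from $\U$ to $\V$. There is no such loss if $g=1$, $h=0$ and $\V=\U$.
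\end{rem}

\section{Reconfiguration strategy}\label{sec:rec}

\subsection{Unplugging}
Disconnecting a parent replaces its entries of $\psi_{[i]}$ by zero in $w_i$. This does not increase the gauge of $\psi_{[i]}$, so \eqref{eq:sector} remains true. Theorem~\ref{thm:main} therefore covers every schedule of opening and closing links that is announced $p$ samples ahead, with no redesign and no dwell time. For $p=0$ no advance notice is needed. By Proposition~\ref{prop:tube}, this includes the networks accepted in \cite{RBFP} with a bound satisfying \eqref{eq:sector}. For stronger couplings notice can be indispensable (Section~\ref{sec:strong}).

\subsection{Plugging-in}
Consider a repaired subsystem whose links are covered by the sets $\W_i$ in use. It may join in round $\tau_0\ge N$, with its links closed from time $\tau_0$ on, if it has a plan $\xi\in\Z_j(\tau_0)$ describing its isolated motion until then. The other plans are unaffected. In the proof of Theorem~\ref{thm:main}, the only change is that $\Lambda(\tau_0)$ becomes $\max\{\Lambda(\tau_0),\|\xi\|_{\Z_j(\tau_0)}\}\le1$. Hence the constraints hold however often such operations occur, and the effect of each one decays at rate $\lambda$.

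\section{Examples}

\subsection{Bounded couplings are not sufficient}\label{sec:counter}
Consider two scalar subsystems
\[
x_{[i]}^+=u_{[i]}+\tfrac14\tanh(8x_{[3-i]}),\qquad|x_{[i]}|\le1,\quad|u_{[i]}|\le\tfrac1{20},\qquad i=1,2.
\]
The couplings are smooth, injective and bounded, and vanish at zero, so \cite[Assumption~1]{RBFP} holds. The design in \cite{RBFP} succeeds with the RCI set $[-\frac12,\frac12]$ and zero tube feedback. Every point of this set is feasible for its MPC problem. However, if both states are at least $\frac18$, every admissible input gives
\[
x_{[i]}^+\ge\tfrac14\tanh1-\tfrac1{20}>\tfrac3{16}-\tfrac1{20}>\tfrac18.
\]
No controller steers $(\frac18,\frac18)$ to the origin. The convergence claim of \cite[Theorem~1]{RBFP} thus needs a further condition, such as \eqref{eq:sector}.

\subsection{Strongly coupled rings and chains}\label{sec:strong}
Let $L>1$ and
\[
x_{[i,1]}^+=x_{[i,2]}+Ly_{[i-1]},\qquad x_{[i,2]}^+=u_{[i]},\qquad y_{[i]}=x_{[i,1]},
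\]
with all variables constrained to $[-1,1]$. The subsystems are square minimum-phase with $r=2$. By Proposition~\ref{prop:gain}, lookahead $p=1$ stabilizes rings and chains of any length, on a ball whose radius does not depend on $M$. Three observations put this in context.

First, on a ring no product $\prod_i\Sset_i$ of bounded sets with nonempty interior is control invariant. Invariance would give $\operatorname{diam}(C\Sset_i)\ge L\operatorname{diam}(C\Sset_{i-1})$ for all $i$, which is impossible. The designs in \cite{RFF14,RBFP} produce such a product, so they fail for every choice of constraint sets.

Second, consider a chain in which subsystem $1$ has no parent. Take any controller that applies zero inputs from the zero initial state, and in which $u_{[i]}(t)$ depends only on the initial states within $t+1$ links. This covers one exchange per sample. Let $y_{[1]}(0)=\varepsilon>0$, with all other initial entries zero. Then $u_{[k+1]}(t)=0$ for $t\le k-2$, and induction gives $y_{[k+1]}(k)=L^k\varepsilon$. The constraints force $\varepsilon\le L^{1-M}$. Our controller avoids this exponential loss with one extra exchange at time $0$.

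Third, let $L>2$ and let the links of a ring open or close without notice. One of the two positions of a link gives $|y_{[i]}(t+1)|\ge\frac L2|y_{[i-1]}(t)|$, whatever the inputs. No controller is then stabilizing.

\section{Concluding Remarks}

For sector-bounded couplings with known laws, committed outputs give a local design with size-independent exponential stability and no dwell time. Under the conditions of Theorem~\ref{thm:opt}, its worst-case gap to centralized control vanishes as the lookahead grows. Cheaper parameterizations of the sets $\Z_i(\tau)$, the optimal local test for continuous couplings, and the integration with the fault detectors of \cite{RBFP} are not addressed here.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\xi_i(\tau)$ be the plan used in round $\tau$, and put $\Lambda(\tau)=\max_i\|\xi_i(\tau)\|_{\Z_i(\tau)}$. Then $\Lambda(0)=\Lambda_0$.

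\emph{Step 1: one round.} Suppose $\Lambda(\tau)\le1$. By \eqref{eq:inv}, the announcement of subsystem $j$ lies in $\Lambda(\tau)\rho(\tau)\Y_j$. Hence every controller has $\hat\psi\in\Psi_i$ and $\mu\le\Lambda(\tau)$, and \eqref{eq:sector} gives $w\in\mu\rho(\tau)\W_i$.

If $\mu=0$, then $\xi=0$ and $w=0$, so $a=0$ is feasible in \eqref{eq:mpc}. If $\mu>0$, apply \eqref{eq:inv} to $\xi/\mu$ and $w/\mu$, and multiply the resulting revision by $\mu$. The feasible set is thus nonempty. It is compact, since $G$ and $F$ determine $a$. Every feasible revision satisfies
\begin{equation}\label{eq:step}
G(\xi,a)\in\Lambda(\tau)\K_i,\qquad\|F(\xi,a,w)\|_{\Z_i(\tau+1)}\le\lambda_i(\tau)\Lambda(\tau).
\end{equation}

\emph{Step 2: the predictions are exact.} Call the plans \emph{consistent} if each entry $\hat w_k$ that refers to a time $t\ge0$ equals $w_i(t,\cdot)$ evaluated at the outputs that the parents predict for time $t$. This holds vacuously in round $0$. A round appends a value with this property and, by \eqref{eq:rev}, changes no output up to time $\tau$. So consistency is preserved.

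Inputs at negative times are never revised, so $\hat x_0=x(0)$ in round $p$. By consistency and induction, $\hat x_0=x(t)$ in round $t+p$, and the refresh has no effect. The true outputs are the announced ones.

\emph{Step 3: part (i).} By \eqref{eq:step}, $\Lambda$ is nonincreasing, and $\Lambda(\tau+1)\le\lambda\Lambda(\tau)$ for $\tau\ge N$. Moreover $(x_{[i]}(t),v_{[i]}(t))\in\Lambda(t+p)\K_i$, which proves \eqref{eq:bound}. Since $\psi_{[i]}(t)\in\Psi_i$, Assumption~\ref{ass}(II) gives $u_{[i]}(t)\in\U_i$.

\emph{Step 4: part (ii).} A refresh also produces consistent plans. The plans before and after it therefore describe two $p$-step solutions of the undisturbed network, with equal inputs and with initial states at distance at most $\bar d$. Let $L_i$ be the Lipschitz constant of $w_i$. In one step the distance grows by at most the factor $\max_i|A_{ii}|+\max_iL_i\max_i|C_i|$.

Consequently a refresh changes each plan by at most $\kappa_0\bar d$ in the gauge of $\Z_i(\tau)$, and each predicted output by at most $\kappa_0\bar d$ in the gauge of $\Y_i$. Here $\kappa_0$ depends only on $p$, the norms just listed, and the radii of balls about the origin contained in these sets. As long as $\Lambda\le1$, \eqref{eq:step} yields
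\[
\Lambda(\tau)\le\lambda^{\max\{0,\tau-N\}}\Lambda_0+\big(N+(1-\lambda)^{-1}\big)\kappa_0\bar d.
\]
An announced output undergoes at most $p$ refreshes before it is realized. With $\kappa=(p+N+(1-\lambda)^{-1})\kappa_0$, induction gives $\Lambda(\tau)\le1$ and $\psi_{[i]}(t)\in\Psi_i$ throughout. We conclude as in Step 3.\qed

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

We relate both Algorithm~\ref{alg} and the set $\X^\star$ to the following local notion.

\begin{defi}
A \emph{policy} on a set $\D$ assigns a solution $(x,v)$ of
\[
x(t+1)=Ax(t)+Bv(t)+w(t),\qquad x(0)=x_0,
\]
to each $x_0\in\D$ and each finitely supported sequence with $w(t)\in\rho(t)\W$, in such a way that $y(t)=Cx(t)$ depends only on $x_0$ and $w(0:t-1)$. The policy
\begin{itemize}
\item has \emph{size} $\sigma$ if always $(x(t),v(t))\in\sigma\K$ and $y(t)\in\sigma\rho(t)\Y$;
\item has \emph{lookahead} $p$ if $v(t)$ depends only on $x_0$ and $w(0:t+p)$;
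\item is \emph{centered} if $0\in\D$ and the response to $x_0=0$, $w=0$ is zero.
\end{itemize}
\end{defi}

For given $x_0$ and $w$, we write $(x^s,v^s)$ for the response to the truncated sequence $w(0),\dots,w(s-1),0,0,\dots$. Note that $Cx^s(t)=y(t)$ whenever $s\ge t$.

\begin{lem}\label{lem:alg}
If there is a centered policy on $\D$ with lookahead $p$ and size $\sigma<1$, then Algorithm~\ref{alg} succeeds for all $\lambda$ close to $1$, and $\D\subseteq\X^N$.
\end{lem}

\begin{proof}
We first record a termination criterion.
\begin{quote}
$(\ast)$ If $0\in\operatorname{int}\Sset$ and $\Sset\subseteq\Pre_N(\lambda^2\Sset)$, then Step (II) terminates and $\Sset\subseteq\Z(N)$.
\end{quote}
By monotonicity, the compact convex sets $\Q^k$ decrease and contain $\Sset$. Their intersection $\Q^\infty$ lies in the interior of $\lambda^{-1}\Q^\infty$. Hence $\lambda\Q^k\subseteq\Q^\infty\subseteq\Q^{k+1}$ for large $k$, which proves $(\ast)$.

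\emph{Plans generated by the policy.} Extend all sequences by zero to negative times, except for $w(-1)=x_0$. The state equation then holds at all times. Let $\RR(\tau)$ be the set of plans
\[
\xi=\big(x^\tau(\tau-p),\ v^\tau(\tau-p:\tau-1),\ w(\tau-p:\tau-1)\big)
\]
as $x_0$ and $w$ vary. Then $\RR(0)=J\D$, $0\in\RR(\tau)$, and $H\xi=y(\tau)\in\sigma\rho(\tau)\Y$.

Given such a plan and any $w(\tau)\in\rho(\tau)\W$, set
\[
a_k=(v^{\tau+1}-v^\tau)(\tau-p+k)\quad\text{for }k<p,\qquad a_p=v^{\tau+1}(\tau).
\]
By the lookahead property, $v^{\tau+1}$ and $v^\tau$ agree before time $\tau-p$. The two states therefore agree at time $\tau-p$. The outputs agree up to time $\tau$, so $a\in\Rev(\tau)$. By construction, $G(\xi,a)\in\sigma\K$ and $F(\xi,a,w(\tau))\in\RR(\tau+1)$.

\emph{Adding contraction.} Choose $K$ with $A+BK$ Schur. For a plan $\zeta$, let $a(\zeta)=(0,\dots,0,K\hat x_p)$, which belongs to every $\Rev(\tau)$. Define $\Gamma\zeta=F(\zeta,a(\zeta),0)$. This linear map multiplies $\hat x_p$ by $A+BK$, and $\Gamma^p\zeta$ is a linear function of the prediction $\hat x_p$ of $\zeta$. Thus $\Gamma$ is Schur, and $\Gamma\Sset\subseteq\lambda_0\Sset$ for some $\lambda_0<1$ and some ellipsoid $\Sset$ centered at the origin.

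Since $\sigma<1$, we can shrink $\Sset$ so that, for all $\tau$ and all $\zeta\in\Sset$,
\[
\RR(\tau)\oplus\Sset\subseteq\E,\qquad G(\zeta,a(\zeta))\in(1-\sigma)\K,\qquad H\zeta\in(1-\sigma)\rho(\tau)\Y.
\]
Adding the two revisions gives
\begin{equation}\label{eq:sum}
\RR(\tau)\oplus\Sset\subseteq\Pre_\tau\big(\RR(\tau+1)\oplus\lambda_0\Sset\big).
\end{equation}
The set $\RR=\bigcup_{\tau\ge N}\RR(\tau)$ is bounded. For $\lambda$ close to $1$ we have $\lambda^2>\lambda_0$ and $(1-\lambda^2)\RR\subseteq(\lambda^2-\lambda_0)\Sset$. Hence $\RR\oplus\lambda_0\Sset\subseteq\lambda^2(\RR\oplus\Sset)$, and $(\ast)$ applies to $\RR\oplus\Sset$. Backward induction with \eqref{eq:sum} gives $\Z(\tau)\supseteq\RR(\tau)\oplus\Sset$ for all $\tau$. These sets are therefore proper, and $J\D\subseteq\Z(0)$.
\end{proof}

\begin{lem}\label{lem:safe}
A state $x_0$ is safe if and only if there is a policy of size $1$ on $\{x_0\}$. If there is none, a network as in Theorem~\ref{thm:opt}(i) exists.
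\end{lem}

\begin{proof}
\emph{Step 1: a policy implies safety.} Take an admissible network and carry out the rounds off-line, without refreshes. The accepted subsystems use their controllers. In round $\tau$, each copy of $\Sigma$ announces the output $y(\tau)$ that the policy assigns to its coupling values from earlier rounds.

By induction, as in Step 1 of Appendix~\ref{app:main}, all announcements lie in $\rho(\tau)\Y_i$, all coupling values in $\rho(\tau)\W_i$, and all plans in $\Z_i(\tau)$. Each accepted subsystem obtains a solution in $\K_i$ with the announced outputs. For a copy of $\Sigma$, compactness of $\K$ gives a pointwise convergent subsequence of the responses $(x^s,v^s)$ as $s\to\infty$. The limit is a solution in $\K$ for the whole coupling sequence, again with the announced outputs. Together these form a solution of the network.

\emph{Step 2: a finite game.} From now on, assume that no policy of size $1$ exists on $\{x_0\}$. Let $\Omega$ consist of $0$ and the vertices of $\W$. For an integer $T$ and $\eta\in(0,1)$, consider the following game. At each stage $t\in0:T$, a player names a vector $y_t$, and then an opponent names $\omega_t\in\Omega$. The player wins if some solution with $x(0)=x_0$ and $w(t)=\eta\rho(t)\omega_t$ satisfies
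\begin{equation}\label{eq:win}
(x(t),v(t))\in\K,\qquad Cx(t)=y_t\in\eta^{-1}\rho(t)\Y,\qquad t\in0:T.
\end{equation}
Let $P(\omega_{0:T})$ be the polytope of winning sequences $y_{0:T}$. Going backwards, let $P(\omega_{0:t-1})$ be the projection of $\bigcap_{\omega_t\in\Omega}P(\omega_{0:t})$ onto the coordinates $y_{0:t-1}$.

If $\bigcap_{\omega_0}P(\omega_0)\ne\emptyset$, the player wins by staying in these intersections. Otherwise the opponent wins by always naming the first $\omega_t$ with $y_{0:t}\notin P(\omega_{0:t})$. This defines a strategy $\omega_t=f_t(y_{0:t})$ that is constant on each of finitely many sets described by linear inequalities.

Suppose that the player wins for $\eta=1-1/T$ and every $T\ge2$. There are countably many finitely supported sequences in $\Omega$. By a diagonal argument, the corresponding solutions \eqref{eq:win} all converge pointwise along a subsequence $T\to\infty$. The limits satisfy the conditions for a policy of size $1$, for the sequences $w(t)=\rho(t)\omega_t$.

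To extend them, fix for each point of $\W$ a probability distribution on $\Omega$ with that mean, using the point mass for $0$. Given $w$, draw the $\omega_t$ independently with means $w(t)/\rho(t)$, and take the expected response. This is a finite convex combination of solutions, and its output at time $t$ depends only on $w(0:t-1)$. We obtain a policy of size $1$, a contradiction. So the opponent has a winning strategy $(f_t)$ for some $T$ and $\eta$, which we now fix.

\emph{Step 3: recorders.} To a copy of $\Sigma$ with output $y$ we attach a child with $B=0$, called its recorder. Its state is $(\alpha_{0:T},\beta_{0:T+1},\gamma,z_{1:T})$. With out-of-range entries equal to zero and a small $\delta>0$, let
\begin{align*}
\alpha_l^+&=\alpha_{l+1}, &&\alpha_l(0)=\eta\rho(l),\\
\beta_0^+&=\beta_1+\eta\|y\|_{\Y},\quad\beta_l^+=\beta_{l+1}\ \ (l\ge1), &&\beta_0(0)=0,\quad\beta_l(0)=2-\rho(l-1),\\
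\gamma^+&=\gamma/2, &&\gamma(0)=\delta,\\
z_1^+&=\delta y,\quad z_{l+1}^+=z_l, &&z_l(0)=0.
\end{align*}
All entries are constrained to $[-2,2]$. The output is $(\alpha_0,\gamma,z_{1:T})$, with the unit cube as its bound. The state matrix is Schur, and \eqref{eq:sector} holds with the set $[0,\eta]\times\delta\Y$ in the coordinates $(\beta_0,z_1)$.

Let the coupling at time $t$ range over $\rho(t)$ times this set, and put $\underline\rho=\min_t\rho(t)$. Starting from the stated initial state or from zero, we have
\[
|\beta_l(t)|\le2-(1-\eta)\underline\rho,\qquad|\alpha_l(t)|\le\eta,\qquad|\alpha_0(t)|\le\eta\rho(t).
\]
For small $\delta$, also $|\gamma(t)|,|z_l(t)|\le\eta\underline\rho$. The zero input is thus a centered policy of size less than $1$ on these two initial states. By Lemma~\ref{lem:alg}, the recorder is accepted for every $p$ and starts in its region.

For $t\in0:T$, the recorder displays $\alpha_0=\eta\rho(t)$, the time through $\gamma=\delta2^{-t}$, and the past outputs through $z_l=\delta y(t-l)$ for $l\le t$. Its constraint $\beta_0(t+1)\le2$ is equivalent to $y(t)\in\eta^{-1}\rho(t)\Y$.

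\emph{Step 4: the network.} The strategy $f_t$ needs the current output of the subsystem on which it acts. We avoid a self-loop by the hat-guessing argument. Identify the finite set $\Omega$ with a cyclic group. Take one copy of $\Sigma$, with its recorder, for each index $j=(j_0,\dots,j_T)\in\Omega^{T+1}$. The parents of a copy are all other copies and all recorders.

Write $\phi_k(t)=f_t(y_{[k]}(0:t))$. If the recorder of copy $j$ shows $\gamma=\delta2^{-t}$ with $t\in0:T$, the values $\phi_k(t)$ for $k\ne j$ can be computed from $\psi_{[j]}$. In that case define
\[
w_j(\psi_{[j]})=\max\{\alpha_0,0\}\,\omega,
\]
where $\omega\in\Omega$ is the unique element whose group sum with these values equals $j_t$. For all other values of $\gamma$, set $w_j=0$. This coupling is time-invariant and piecewise linear. It satisfies \eqref{eq:sector} with the set $\W$, because $|\alpha_0|\le\|\psi_{[j]}\|_{\Psi_j}$. The network is therefore admissible.

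Fix any input sequences. Let $j_t^\ast$ be the group sum of $\phi_k(t)$ over all copies $k$. Then copy $j^\ast$ receives $w(t)=\eta\rho(t)f_t(y_{[j^\ast]}(0:t))$ for every $t\in0:T$. If this copy and its recorder met their constraints on $0:T+1$, then \eqref{eq:win} would hold in a play against the winning strategy $(f_t)$. This is impossible, so $x_0$ is not safe.
\end{proof}

The inputs of the policy in Lemma~\ref{lem:safe} may depend on the whole future. The next lemma limits this dependence while keeping the outputs exactly as they are.

\begin{lem}\label{lem:avg}
There is $c\ge0$, depending only on $A,B,C,\K$, with the following property. If a centered policy of size $1$ exists on $\D$, then for each $p\ge\nu$ there is one with lookahead $p$ and size $1+c/(p-\nu+1)$.
\end{lem}

\begin{proof}
Put $q=p-\nu+1$ and
\[
(\bar x(t),\bar v(t))=\frac1q\sum_{s=t+1}^{t+q}(x^s(t),v^s(t))\in\K.
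\]
Then $\bar x(0)=x_0$ and $C\bar x(t)=y(t)$, and this pair depends only on $x_0$ and $w(0:t+q-1)$. Every term of the sum obeys the state equation at time $t$ with the value $w(t)$. Therefore
\begin{equation}\label{eq:defect}
\bar x(t+1)=A\bar x(t)+B\bar v(t)+w(t)+e(t+1),\qquad e(k)=\frac{x^{k+q}(k)-x^k(k)}q.
\end{equation}

Define $\mathcal S_0=\{0\}$ and $\mathcal S_{l+1}=\ker C\cap(A\mathcal S_l+\operatorname{im}B)$. Thus $\mathcal S_l$ is the set of states reachable from zero in $l$ steps, with $w=0$ and zero output throughout. These subspaces increase inside $\ker C$ and stay constant once two consecutive ones agree. Hence $\mathcal S_l=\mathcal S_\nu$ for $l\ge\nu$.

On $0:k$, the difference $x^{k+q}-x^k$ is a trajectory of this kind. So $e(k)\in\mathcal S_l$ with $l=\min\{k,\nu\}$. For each $l\le\nu$, fix a linear map that assigns to a point of $\mathcal S_l$ an $l$-step zero-output trajectory from zero to that point. Apply it to $e(k)$ and shift the trajectory so that it ends at time $k$. Let $(\tilde x^k,\tilde v^k)$ equal this trajectory on $k-l:k-1$ and zero elsewhere, in particular at time $k$. Then $C\tilde x^k\equiv0$, $\tilde x^k(0)=0$, and
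\[
\tilde x^k(t+1)-A\tilde x^k(t)-B\tilde v^k(t)=\begin{cases}-e(k),&t+1=k,\\0,&\text{otherwise.}\end{cases}
\]
By \eqref{eq:defect}, the pair $(\bar x,\bar v)+\sum_{k\ge1}(\tilde x^k,\tilde v^k)$ is an exact solution from $x_0$ with output $y$.

At time $t$, only the indices $k\in t+1:t+\nu$ contribute. They depend on $w$ only up to time $t+\nu+q-1=t+p$. Each $qe(k)$ lies in the bounded set $\X\oplus(-\X)$, so their total contribution lies in $(c/q)\K$ for a constant $c$ as stated. The response to zero data remains zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
(i) If the design succeeds and $x_0\in\X^N$, Theorem~\ref{thm:main} applies to every admissible network, so $x_0$ is safe. The other claims follow from Lemma~\ref{lem:safe}, whose criterion does not involve $p$.

(ii) Lemma~\ref{lem:safe} provides a policy of size $1$ on $\X^\star$. We center it by changing its responses $\Phi(w)$ from $x_0=0$. For symmetric sets, use $\frac12(\Phi(w)-\Phi(-w))$. For $\rho\equiv1$, stay at zero until the first time at which $w$ is nonzero, and apply $\Phi$ to the shifted sequence from that time on. Both changes preserve the size and the dependence of $y(t)$ on $w(0:t-1)$ only.

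Apply Lemma~\ref{lem:avg}, and multiply all data and responses by $\theta$. This gives a centered policy on $\theta\X^\star$ for the bound $\theta\W$, with lookahead $p$ and size less than $1$. Lemma~\ref{lem:alg} completes the argument.

(iii) Every solution satisfies
\begin{equation}\label{eq:rd}
y(t+r)=CA^rx(t)+CA^{r-1}Bv(t)+\sum_{k=0}^{r-1}CA^{r-1-k}w(t+k).
\end{equation}
This equation determines $v(t)$, and $y(t+r)$ depends only on $x_0$ and $w(0:t+r-1)$. By induction on $t$, every policy has lookahead $r-1$. The argument for (ii) then applies without Lemma~\ref{lem:avg}.
\end{proof}

\section{Proofs of Propositions~\ref{prop:tube} and~\ref{prop:gain}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:tube}]
A successful tube design provides the following objects; see \cite[Section~3]{RBFP} and Sections 2 and 3 of the arXiv version of \cite{RFF14}.
\begin{itemize}
\item Polytopes $\T\subset\operatorname{int}\X$ and $\U_z\subset\operatorname{int}\V$, a ball $\mathcal B$ about the origin, and a map $\bar\kappa:\T\to\U_z$, such that $\W\oplus\mathcal B\subseteq\T$ and $(Az+B\bar\kappa(z))\oplus\W\oplus\mathcal B\subseteq\T$ for $z\in\T$.
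\item For each feasible $x$, a nominal trajectory $\bar x(k+1)=A\bar x(k)+B\bar v(k)$, $k\ge0$, with $x\in\bar x(0)\oplus\T$, $\bar x(k)\oplus\T\subseteq\X$ and $\bar v(k)\oplus\U_z\subseteq\V$. It is the MPC solution continued by the terminal law. Its total stage cost is at most the MPC cost, and the stage cost dominates a $\mathcal K_\infty$ function of the state norm.
\end{itemize}
Here $\Pre=\Pre_\tau$ does not depend on $\tau$. Choose $\varepsilon>0$ with $(1+\varepsilon)(\T\times\U_z)\subseteq\K$, and put $\T'=(1+\varepsilon)\T$. For $\lambda$ close to $1$, the inclusion $z\oplus\mathcal B\subseteq\T$ implies $z\in\lambda^2\T$. Hence $\W\subseteq\lambda^2\T$ and, by scaling, $\T'\subseteq\Pre(\lambda^2\T')$. By $(\ast)$, Step (II) returns a set $\Z\supseteq\T'$. The sets $\Pre^k(\Z)$ increase with $k$, so the design succeeds.

The MPC cost is bounded on the feasibility region. So there is $N$, independent of $x$, such that $\bar x(k)\in\varepsilon\T$ for some $k\le N$. Since $\bar x(l)\oplus\T\subseteq\Pre(\bar x(l+1)\oplus\T)$ for all $l$, we get $x\in\Pre^k(\T')\subseteq\Pre^N(\Z)=\X^N$.

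The inputs used for these tubes and for $\T'$ do not depend on $w$. We may therefore take $\Z=\T'$ and require in $\Pre$ one input for all $w\in\W$. The resulting region still contains the feasibility region. On-line, put $\mu=\|x\|_{\Z(\tau)}$ and $\Z^+=\lambda(\tau)\Z(\tau+1)$, which contains $\W$. Choose $v$ with $(x,v)\in\mu\K$ and $(Ax+Bv)\oplus\mu\W\subseteq\mu\Z^+$. The true coupling lies in $\Lambda(\tau)\W=\mu\W\oplus(\Lambda(\tau)-\mu)\W$, so $x^+\in\Lambda(\tau)\Z^+$. This is \eqref{eq:step}, and Theorem~\ref{thm:main}(i) follows as before.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
Choose $v(t)$ so that the right-hand side of \eqref{eq:rd} vanishes. Then $y(t)=0$ for $t\ge r$. For $t<r$, the output $y(t)$ is a linear function of $x_0$ and $w(0:t-1)$ alone. This is a centered policy with lookahead $r-1\le p$, and its closed-loop matrix is Schur. Hence there is $b\ge1/L$, common to all types, such that
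\[
|x(t)|,\,|v(t)|\le b\big(|x_0|+\max_k|w(k)|\big),\qquad|y(t)|\le b\big(|x_0|+\max_{k<t}|w(k)|\big).
\]
Let $\Y_i$ and $\W_i$ be the cubes of radii $\varepsilon$ and $L\varepsilon$, so that \eqref{eq:sector} holds. Put
\[
\rho(t)=\min\{1,(4bL)^{t-p}\},\qquad\varepsilon_0=\frac{\varepsilon\rho(0)}{4b}.
\]
For $k<t\le p$ we have $|w(k)|\le L\varepsilon\rho(t-1)=\varepsilon\rho(t)/(4b)$. Thus $|x_0|\le\varepsilon_0$ implies $|y(t)|\le\varepsilon\rho(t)/2$ for $t\le p$, while $y(t)=0$ for $t>p$. For small $\varepsilon$, we also have $(x(t),v(t))\in\frac12\K$. The policy has size $\frac12$, and Lemma~\ref{lem:alg} applies.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{RBFP} S.~Riverso, F.~Boem, G.~Ferrari-Trecate and T.~Parisini, ``Plug-and-play fault diagnosis and control-reconfiguration for a class of nonlinear large-scale constrained systems,'' arXiv:1409.5224, 2014. Our references are to this report. A journal version appeared in \emph{IEEE Trans. Autom. Control}, vol.~61, pp.~3963--3978, 2016.

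\bibitem{RFF13} S.~Riverso, M.~Farina and G.~Ferrari-Trecate, ``Plug-and-play decentralized model predictive control for linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.

\bibitem{RFF14} S.~Riverso, M.~Farina and G.~Ferrari-Trecate, ``Plug-and-play model predictive control based on robust control invariant sets,'' \emph{Automatica}, vol.~50, 2014; arXiv:1210.6927.

\bibitem{RF15} S.~Riverso and G.~Ferrari-Trecate, ``Plug-and-play distributed model predictive control with coupling attenuation,'' \emph{Optim. Control Appl. Meth.}, vol.~36, pp.~292--305, 2015.

\bibitem{TM17} P.~A.~Trodden and J.~M.~Maestre, ``Distributed predictive control with minimization of mutual disturbances,'' \emph{Automatica}, vol.~77, 2017.

\bibitem{FS12} M.~Farina and R.~Scattolini, ``Distributed predictive control: a non-cooperative algorithm with neighbor-to-neighbor communication for linear systems,'' \emph{Automatica}, vol.~48, 2012.

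\bibitem{LKF15} S.~Lucia, M.~K\"ogel and R.~Findeisen, ``Contract-based predictive control of distributed systems with plug and play capabilities,'' \emph{IFAC-PapersOnLine}, vol.~48, no.~23, 2015.

\bibitem{BT18} P.~R.~Baldivieso-Monasterios and P.~A.~Trodden, ``Model predictive control of linear systems with preview information: feasibility, stability and inherent robustness,'' arXiv:1807.11288, 2018.

\bibitem{Z13} M.~N.~Zeilinger, Y.~Pu, S.~Riverso, G.~Ferrari-Trecate and C.~N.~Jones, ``Plug and play distributed model predictive control based on distributed invariance and optimization,'' \emph{Proc. IEEE Conf. on Decision and Control}, 2013.

\bibitem{YWM25} F.~Yang, J.~Welde and N.~Matni, ``Scalable distributed nonlinear control under flatness-preserving coupling,'' arXiv:2512.02138, 2025.

\bibitem{BSZC26} S.~Bodmer, D.~Saccani, M.~N.~Zeilinger and A.~Carron, ``Anytime plug-and-play control with contract-based distributed MPC,'' arXiv:2607.04215, 2026.

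\bibitem{RFB26} D.~Ravasio, M.~Farina and A.~Ballarino, ``Decentralised model predictive control of recurrent neural network models,'' arXiv:2611.15629, 2026.

\bibitem{B94} F.~Blanchini, ``Ultimate boundedness control for uncertain discrete-time systems via set-induced Lyapunov functions,'' \emph{IEEE Trans. Autom. Control}, vol.~39, 1994.

\bibitem{DRW10} S.~N.~Dashkovskiy, B.~S.~R\"uffer and F.~R.~Wirth, ``Small gain theorems for large scale systems and construction of ISS Lyapunov functions,'' \emph{SIAM J. Control Optim.}, vol.~48, 2010.

\bibitem{LO23} Z.~Liu and N.~Ozay, ``Quantifying the value of preview information for safety control,'' arXiv:2303.10660, 2023.

\bibitem{BM92} G.~Basile and G.~Marro, \emph{Controlled and Conditioned Invariants in Linear System Theory}. Prentice Hall, 1992.

\bibitem{LLWA12} M.~Lin, Z.~Liu, A.~Wierman and L.~L.~H.~Andrew, ``Online algorithms for geographical load balancing,'' \emph{Proc. Int. Green Computing Conf.}, 2012.

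\bibitem{BHKL08} S.~Butler, M.~T.~Hajiaghayi, R.~D.~Kleinberg and T.~Leighton, ``Hat guessing games,'' \emph{SIAM J. Discrete Math.}, vol.~22, 2008.

\end{thebibliography}

\end{document}
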